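# Output Codes: The Cost of Trading Structure for Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent classifiers that imitate a structured model suffer a log-loss penalty that no features can remove. We determine how far re-encoding the output can reduce this penalty, when the encoding may depend on the model but not on the input. In the worst case over CRFs on any connected bounded-degree graph, merging neighboring nodes is optimal, up to a constant factor in the penalty and a polynomial in the number $M$ of scores per node. On long chains, the optimal worst-case penalty per token is $\Theta(1/\log M)$. For context-free parsing of long sentences with $\ell$ words and $\ell^k$ scores ($k\ge 7$), it is $\Theta(1/k)$ per word.

## 1. Introduction

A conditional random field (CRF; Lafferty et al., 2001) predicts its labels jointly, which requires inference at test time. Liang et al. (2008) proposed *structure compilation*, in which the CRF trains independent logistic regressions with richer features. They split the approximation error into three terms. Two of them can be attacked with better features. The third, the *coherence* term $I_{\mathrm C}$, remains even if every classifier reproduces its marginal exactly.

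Coherence does depend on what the classifiers are asked to predict. A segmentation can be written in several tagging schemes, and the choice affects accuracy (Ratinov & Roth, 2009). A parse tree can be written as a set of spans or as a sequence of tags (Gómez-Rodríguez & Vilares, 2018; Kitaev & Klein, 2020). This suggests a way to finish the job of compilation: could a well-chosen encoding make the labels nearly independent?

We show that in the worst case it cannot do so cheaply. We allow any encoding that does not look at the input, including nonlocal, redundant, randomized and lossy ones. The classifiers have unlimited features. We charge only for the number of label values that they score, and we measure log-loss.

Section 3 shows that on connected bounded-degree graphs, the best worst-case tradeoff is given by graph partitioning. In particular, there is a two-tag chain CRF, with word-dependent edge weights, for which a gap of $\epsilon$ per token on long sentences requires $e^{\Omega(1/\epsilon)}$ scores per token. Exact inference in the same CRF takes constant time per token. Section 4 shows that parsing is harder still: for one fixed grammar, every encoding of polynomial size loses a constant per word.

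The closest earlier work evaluates a given encoding or studies a single distribution. Huang et al. (2022) identify the coherence term, a conditional total correlation, as the log-loss floor for non-autoregressive translation. Its dependence on the tokenizer is studied in *Rethinking Tokenization* (2026). Painsky et al. (2016; 2017) study Barlow's problem of making one random vector nearly independent by a bijection, and give worst-case bounds. Such bounds cannot yield our results for CRFs, because in our two-tag examples each individual posterior has a perfect binary code. The difficulty is that one code must serve every input. This resembles the way auxiliary variables make nonlinear independent component analysis identifiable (Hyvärinen et al., 2019), but we need a quantitative statement that holds uniformly in the dimension.

## 2. From Structure to Labels

All random variables take finitely many values, and logarithms are natural. Table 1 collects the notation.

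| Symbol | Meaning |
|---|---|
| $\mathbf x,\mathbf y$ | input and output |
| $\mathbf z=(z_j)$ | labels that encode $\mathbf y$ |
| $N$ | size of the code (total number of scores) |
| $M$ | scores allowed per node |
| $\Gamma$ | coherence gap of the code |
| $\mathrm{cut}_G(s)$ | fewest edges cut by a partition of $G$ into parts of at most $s$ nodes |

*Table 1.* Notation.

### 2.1. Coherence

A CRF on a graph $G$ with $n$ nodes and $K$ tags has the form

$$p(\mathbf y\mid\mathbf x)\propto\exp\Big\{\sum_i f_i(y_i,\mathbf x)+\sum_{\{i,k\}\in E(G)}f_{ik}(y_i,y_k,\mathbf x)\Big\}.$$

We draw $\mathbf x$ from an input distribution and $\mathbf y$ from the CRF. Independent classifiers for the tags have excess log-loss at least

$$I_{\mathrm C}=\sum_iH(y_i\mid\mathbf x)-H(\mathbf y\mid\mathbf x),$$

with equality when they match the marginals.

### 2.2. Output Codes

An *output code* maps $\mathbf y$ to a tuple of labels $z_j\in\mathcal Z_j$. It may be designed using the model, the input distribution and the length of the input. Its *size* is $N=\sum_j|\mathcal Z_j|$, the number of scores computed by one logistic regression per label. Its *coherence gap* is

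$$\Gamma\overset{\text{def}}{=}\sum_jH(z_j\mid\mathbf x)-H(\mathbf z)+I(\mathbf x;\mathbf y).\tag{1}$$

For an injective code, $\Gamma=\sum_jH(z_j\mid\mathbf x)-H(\mathbf y\mid\mathbf x)$. This is $I_{\mathrm C}$ for the new labels: the least excess log-loss of any model $\prod_jq_j(z_j\mid\mathbf x)$.

Our upper bounds use injective codes. Our lower bounds allow any random encoder $e(\mathbf z\mid\mathbf y)$. In that generality, (1) is the minimum, over classifiers $q_j$ and decoders $q(\mathbf y\mid\mathbf z)$, of the excess variational loss

$$\mathbb E\log\frac{e(\mathbf z\mid\mathbf y)}{q(\mathbf y\mid\mathbf z)\prod_jq_j(z_j\mid\mathbf x)}-H(\mathbf y\mid\mathbf x).$$

We always have $\Gamma\ge0$, since $\sum_jH(z_j\mid\mathbf x)\ge H(\mathbf z)-I(\mathbf x;\mathbf z)$ and $I(\mathbf x;\mathbf z)\le I(\mathbf x;\mathbf y)$.

### 2.3. Merging Nodes

The obvious code partitions the graph and uses the joint tagging of each part as one label.

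**Theorem 1** (Block codes). *For every CRF on $G$ with $K\ge2$ tags, every input distribution and every $M\ge K$, some injective code of size at most $Mn$ has*

$$\Gamma\le2\log K\cdot\mathrm{cut}_G(\log_KM).$$

The proof is elementary (Appendix A.1). The question is whether a less obvious code can do better.

## 3. Analysis

### 3.1. Link Models

All of our lower bounds come from one family of models. Each of $n$ sites has a hidden bit. A word may give evidence about the bit at its own site, or about whether that bit agrees with another one.

Formally, the output of a *link model* is $\mathbf y=(o,\mathbf b)$. Here $\mathbf b$ is uniform on $\{\pm1\}^n$, and $o$ is an independent *layout*, which may be constant. Each site $i$ has a fixed list of *probes* $\varphi$, with values $u_\varphi$ of two kinds:

- The *self probe*, also denoted $i$, has value $b_i$.
- A *link* $i\to k$ has value $\pm b_ib_k$. Its sign and its target $k$ may depend on $o$.

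For each $o$, the links form an acyclic directed graph with in-degrees and out-degrees at most $D$.

Fix a weight $\tau>0$, and put $\rho=\tanh\tau$ and $\theta=1/(2D+2)$. The *reading* $X_\varphi$ is $u_\varphi$ multiplied by an independent random sign of mean $\rho$. Independently of everything else, each site selects at most one of its probes, each with probability $\theta$. The word $x_i$ is $(\varphi,X_\varphi)$ if site $i$ selects $\varphi$, and is blank otherwise. Thus

$$p(\mathbf y\mid\mathbf x)\propto p(o)\exp\Big\{\tau\sum_{\varphi\text{ selected}}X_\varphi u_\varphi\Big\}.\tag{2}$$

Listing the sites with targets before sources gives the following property.

**(P)** *Given $o$, any collection of probes with at most one per site has independent uniform values.*

In particular, the words are independent of one another and of $o$.

### 3.2. General Graphs

**Theorem 2** (Optimality of block codes). *For every $D$ and $\tau>0$ there are $c,C>0$ with the following property. Every connected graph $G$ with $n$ nodes and degrees at most $D$ has a two-tag CRF, with input-dependent node and edge weights in $\{0,\pm\tau\}$, and an input distribution, such that for all $M\ge2$, every code of size at most $Mn$ has*

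$$\Gamma\ge c\cdot\mathrm{cut}_G(C\log M).$$

This matches Theorem 1 up to a constant factor in $\Gamma$ and a constant power of $M$. On a square grid, $\mathrm{cut}_G(s)=\Theta(n/\sqrt s)$ for $1\le s\le n/2$. The optimal worst-case gap per node is therefore $\Theta(1/\sqrt{\log M})$ until $M$ is exponential in $n$. On bounded-degree expanders, the gap per node stays above a positive constant until $M$ is exponential in $n$.

The proof (Appendix A.2) extracts a partition of the graph from an arbitrary code. Say that a label *owns* site $i$ if the label, together with the self-probe words at other sites, predicts $b_i$ with high confidence. We establish three properties, each with an error that is linear in $\Gamma$.

**Coverage** A word carries a fixed amount of information about the output. If the labels gained much less than this amount in total, deleting such words would make the gap negative. So at most sites, the labels together carry substantial information about the bit.

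**Closure** If the gap is small, additional words hardly change what a label says about a bit. Suppose a label says something about $b_i$. Then a word about $b_ib_k$ changes what it says about $b_k$, unless it already knew $b_k$. So a label with information about a site tends to own that site's neighbors.

**Size** A label value that determines $s$ bits has probability about $2^{-s}$ or less. With only $Mn$ values available, labels rarely own more than $O(\log M)$ sites.

The owned sets are therefore small, cover most of the graph, and have total boundary $O(\Gamma)$ up to a lower-order term. Random rounding turns them into a partition.

### 3.3. Chains

On a chain, we can use a single homogeneous model with independent words. We can also use the parameterization of Liang et al. (2008), in which edge weights do not depend on the input.

**Theorem 3** (Chains). *For every $\tau>0$ there is $c>0$ such that the following holds for length $n$, for $2\le M\le e^{cn}$, and for every code of size at most $Mn$. In both parts, the words are drawn independently from a five-word vocabulary.*

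*(a) One two-tag chain CRF, with word-dependent node and edge weights in $\{0,\pm\tau\}$, forces $\Gamma\ge cn/\log M$.*

*(b) For every $J>0$, one four-tag chain CRF, with word–tag weights in $\{0,\pm\tau\}$ and input-independent edge weights $\pm J$, forces*

$$\Gamma\ge\frac{cn}{\log M}-2ne^{-J}-1.$$

See Appendix A.3 for the proof. In part (b), edge weights of size $\log\log M+O(1)$ already give the rate $n/\log M$ on long sentences. Theorem 1 attains this rate for every chain CRF with a fixed number of tags.

## 4. Parsing

Now let $\mathbf y$ be a labeled parse tree of a sentence with $\ell$ words, drawn from the posterior of a weighted grammar in Chomsky normal form. The output does not include the words. One classifier per span gives a code of size $O(\ell^2)$, and tagging schemes give other codes.

**Theorem 4** (Parsing).

*(a) There are a weighted grammar with 11 nonterminals and a constant $c>0$ such that, for every sufficiently large $\ell\equiv1\pmod3$, some distribution on sentences of length $\ell$ has the following property. For $\ell\le N\le e^{\sqrt\ell}$, every code of size at most $N$ has*

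$$\Gamma\ge c\,\frac{\ell\log\ell}{\log N}.$$

*(b) For every $K$ there is $C_K$ such that, for sufficiently large $\ell$ and $\ell^7\le N\le e^{\sqrt\ell}$, one injective code of size at most $N$ has*

$$\Gamma\le C_K\,\frac{\ell\log\ell}{\log N}$$

*for all grammars with $K$ nonterminals and all distributions on parsable sentences of length $\ell$.*

With $\ell^k$ scores and $k\ge7$, the optimal worst-case gap per word is thus $\Theta(1/k)$ for parsing, against $\Theta(1/(k\log\ell))$ for chains.

The extra factor of $\log\ell$ comes from alignment. Our grammar pairs the words on the left of the sentence with words on the right, at a hidden offset. By closure, a label with information about a left word must own its partner, so the label reveals much of the offset. The tree pays to describe the offset once, while the independent classifiers each pay for it again. Appendices A.4 and A.5 give the proofs.

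## 5. Conclusion

Re-encoding the output reduces the coherence term of structure compilation, but in the worst case only at the slow rates above. For CRFs on connected bounded-degree graphs, the optimal rate is that of merging nodes.

The bounds are worst-case, so they are consistent with the small values of $I_{\mathrm C}$ that Liang et al. (2008) measured. They concern log-loss, and do not bound accuracy or $F_1$. They also do not cover codes that read the input, or predictors that repair or renormalize the label tuple at test time. Some restriction of this kind is necessary: renormalizing scores for adjacent tag pairs over the consistent tuples recovers the chain CRF itself. We leave open whether the term $2ne^{-J}$ in Theorem 3(b) can be removed for fixed $J$.

## A. Proofs

The three lower bounds share Lemmas 1–3. We differentiate an entropy with respect to observation rates, as in Ashikhmin et al. (2004) and Montanari (2008). Combining nonnegativity with diminishing returns to compare different rates follows an idea of Feige et al. (2011).

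Fix a link model and a code of size at most $Mn$, where $M\ge2$. Put $\Lambda=\Gamma+H(o)$. Except in A.5, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $D$ and $\tau$. A subscript $-i$ omits the word at site $i$. Let $h$ be the binary entropy function and let

$$\psi(t)=\log2-h\big(\tfrac{1+t}2\big).$$

On $[-1,1]$ we have $t^2/2\le\psi(t)\le t^2$, and $\psi(t)-t^2/2$ is convex.

Let $r$ be a vector with one coordinate $r_\varphi\in[0,2\theta]$ per probe. We call the set of such vectors *the box*. Let $\mathbf x^r$ be the words obtained when probe $\varphi$ is selected with probability $r_\varphi$. Define

$$\begin{aligned}
g(r)&=\sum_jH(z_j\mid\mathbf x^r)-H(\mathbf z)+I(\mathbf x^r;\mathbf y),\\
g^\circ(r)&=\sum_jH(z_j\mid\mathbf x^r,o)-H(\mathbf z\mid o)+I(\mathbf x^r;\mathbf y\mid o).
\end{aligned}$$

Both are polynomials in $r$, and both are nonnegative by the argument in Section 2.2. Also $g(\theta\mathbf 1)=\Gamma$.

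**Lemma 1** (Varying the rates).

*(i) $g^\circ(\theta\mathbf 1)+\sum_jI(z_j;o\mid\mathbf x)\le\Lambda$.*

*(ii) For a probe $\varphi$ at site $i$,*

$$\partial_\varphi g(r)=\psi(\rho)-\sum_j\mathbb E\,\psi\big(\rho\,\mathbb E[u_\varphi\mid z_j,\mathbf x^r_{-i}]\big).$$

*The same formula holds for $g^\circ$, with $o$ added to the conditioning.*

*(iii) Let $f\in\{g,g^\circ\}$, let $r$ be in the box, and let $v\ge0$. If $r-v$ is in the box, then $v\cdot\nabla f(r)\le f(r)$. If $r+v$ is in the box, then $-v\cdot\nabla f(r)\le f(r)$.*

*(iv) If $0\le r\le\theta\mathbf 1$, then $g(r)\le2\Gamma$.*

*Proof.* By (P), $I(\mathbf x^r;\mathbf y)=I(\mathbf x^r;\mathbf y\mid o)=\psi(\rho)\sum_\varphi r_\varphi$. So the left side of (i) equals $\Gamma+I(\mathbf z;o)$, which is at most $\Lambda$.

For (ii), condition on the probe selected at $i$:

$$H(z_j\mid\mathbf x^r)=H(z_j\mid\mathbf x^r_{-i})-\sum_{\varphi\text{ at }i}r_\varphi I(z_j;X_\varphi\mid\mathbf x^r_{-i}).$$

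By (P), $X_\varphi$ is uniform given $\mathbf x^r_{-i}$. The mutual information is therefore $\log2-H(X_\varphi\mid z_j,\mathbf x^r_{-i})$, which is the expectation in (ii). The same argument applies given $o$.

If $r\le r'$, we can obtain $\mathbf x^r$ from $\mathbf x^{r'}$ by blanking words at random. By (ii) and Jensen's inequality, every partial derivative of $f$ is nonincreasing in $r$. Hence $f$ is concave along every direction $v\ge0$, and

$$0\le f(r\pm v)\le f(r)\pm v\cdot\nabla f(r).$$

This gives (iii). Concavity on the segment from $r$ to $2\theta\mathbf 1-r$, whose midpoint is $\theta\mathbf 1$, gives (iv). □

Let $\mathbf x^{(0)}$ be $\mathbf x$ with all link words blanked. Toss independent fair coins $c_i\in\{1,2\}$. For $a\in\{1,2\}$, let $\mathbf x^{(a)}$ keep the word of $\mathbf x^{(0)}$ at site $i$ if $c_i=a$, and be blank there otherwise.

Let $\sigma$ be the vector equal to $\theta$ on self probes and $0$ on links. Then $\mathbf x^{(0)}$ has rates $\sigma$, and each of $\mathbf x^{(1)},\mathbf x^{(2)}$ has rates $\sigma/2$. Define

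$$m_{ij}=\mathbb E[b_i\mid z_j,\mathbf x^{(0)}_{-i}],\qquad m^{(a)}_{ij}=\mathbb E[b_i\mid z_j,\mathbf x^{(a)}_{-i}],\qquad \bar m_{ij}=\mathbb E[b_i\mid z_j,\mathbf x_{-i},o],$$

and

$$\delta_{ij}=(m_{ij}-\bar m_{ij})^2+(m_{ij}-m^{(1)}_{ij})^2+(m_{ij}-m^{(2)}_{ij})^2.$$

**Lemma 2** (Stability). $\sum_{i,j}\mathbb E\,\delta_{ij}=O(\Lambda)$.

*Proof.* Adding the coins to the conditioning changes neither $m_{ij}$ nor $\bar m_{ij}$. So $(m^{(a)}_{ij},m_{ij},\bar m_{ij})$ is a martingale for each $a$. By orthogonality of increments and symmetry in $a$,

$$\mathbb E\,\delta_{ij}\le3\,\mathbb E(\bar m_{ij}-m^{(1)}_{ij})^2.$$

Convexity of $\psi(t)-t^2/2$, followed by Lemma 1, gives

$$\begin{aligned}
\frac{\rho^2}2\sum_{i,j}\mathbb E(\bar m_{ij}-m^{(1)}_{ij})^2
&\le\sum_{i,j}\mathbb E\big[\psi(\rho\bar m_{ij})-\psi(\rho m^{(1)}_{ij})\big]\\
&=\frac1\theta\,\sigma\cdot\big[\nabla g(\sigma/2)-\nabla g^\circ(\theta\mathbf 1)\big]\\
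&\le\frac{2g(\sigma/2)+g^\circ(\theta\mathbf 1)}\theta\le\frac{5\Lambda}\theta.\qquad\square
\end{aligned}$$

Now fix $s\ge32\log M$, and put $\eta=\Lambda+n/s^2$. Define

$$W_j=\sum_im_{ij}^2,\qquad w_{ij}=m_{ij}^2\,\mathbb I[W_j\le s],\qquad A_j=\{i:w_{ij}\ge1/2\}.$$

The set $A_j$ consists of the sites owned by label $j$. All three objects are functions of $(z_j,\mathbf x^{(0)})$, and their definitions do not involve the links.

**Lemma 3** (Ownership).

*(a) Size: $\sum_iw_{ij}\le s$ and $|A_j|\le2s$.*

*(b) Coverage: all but $O(\eta)$ sites $i$ satisfy $\sum_j\mathbb E\,w_{ij}\ge1/8$.*

*(c) Closure: $\displaystyle\mathbb E\sum_j\sum_{\text{links }i\to k}w_{ij}\,\mathbb I[k\notin A_j]=O(\eta)$.*

*Proof.* Part (a) is immediate.

For (b), let $S$ be the set of sites with $\sum_j\mathbb E\,m_{ij}^2<1/4$. By Lemma 1(ii), $\partial_ig(\sigma)\ge\rho^2/2-\rho^2/4$ for $i\in S$. Apply parts (iii) and (iv) with $v$ equal to $\theta$ on the self probes of $S$ and $0$ elsewhere. We get $\theta\rho^2|S|/4\le2\Gamma$.

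Any other site that violates (b) loses at least $1/8$ when $m_{ij}^2$ is replaced by $w_{ij}$. It therefore suffices to show that

$$\sum_j\mathbb E\,W_j\,\mathbb I[W_j>s]=O(\eta).\tag{3}$$

Let $B_a$ be the set of blank sites of $\mathbf x^{(a)}$, and let $L_{aj}=-\log p(z_j\mid\mathbf x^{(a)})$. Given $\mathbf x^{(a)}$, the bits in $B_a$ are jointly uniform by (P). Conditioning further on $z_j$ multiplies each of their joint probabilities by at most $e^{L_{aj}}$. The resulting distribution thus has KL-divergence at most $L_{aj}$ from uniform. Its coordinate means are $m^{(a)}_{ij}$, because whether site $i$ is blank is independent of the output, the labels and the other words. Subadditivity of entropy gives

$$\frac12\sum_{i\in B_a}(m^{(a)}_{ij})^2\le\sum_{i\in B_a}\psi(m^{(a)}_{ij})\le L_{aj}.$$

Every site belongs to $B_1$ or $B_2$, so

$$W_j\le4L_{1j}+4L_{2j}+2\sum_i\delta_{ij}.$$

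Hence either $W_j\le4\sum_i\delta_{ij}$, or $W_j\le16L_{aj}$ for some $a$. It follows that

$$W_j\,\mathbb I[W_j>s]\le4\sum_i\delta_{ij}+16\sum_{a=1}^2L_{aj}\,\mathbb I[L_{aj}>s/16].$$

Since $s\ge16$, any probability $p<e^{-s/16}$ satisfies $p\log(1/p)\le(s/16)e^{-s/16}$. There are at most $Mn$ label values in total. By Lemma 2, the left side of (3) is at most

$$O(\Lambda)+2Mn\,se^{-s/16}\le O(\Lambda)+2n\,se^{-s/32}=O(\eta).$$

For (c), condition on $o$, and write $\mathbb E_o$ for the conditional expectation. Fix a link $\varphi=(i\to k)$ and a label $j$, and drop the index $j$ from $m$ and $\delta$. Let $\omega$ consist of $o$, $z_j$ and all words except those at $i$ and $k$. Put

$$\alpha=\mathbb E[b_i\mid\omega],\qquad\beta=\mathbb E[b_k\mid\omega],\qquad\gamma=\mathbb E[b_ib_k\mid\omega].$$

On the event $c_k=2$, the variable $m_i^{(1)}$ is a function of $\omega$ and the coins. Among such functions, $\alpha$ is the best mean-square predictor of $\bar m_i$. The event has probability $1/2$, and the coins are independent of $(\bar m_i,\omega)$. Therefore

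$$\mathbb E_o(\bar m_i-\alpha)^2\le2\,\mathbb E_o(\bar m_i-m_i^{(1)})^2\le4\,\mathbb E_o\delta_i.\tag{4}$$

In the same way, $\mathbb E_o(\bar m_k-\beta)^2\le4\,\mathbb E_o\delta_k$.

With probability $\theta$, site $k$ selects its self probe. In that case $\bar m_i=\mathbb E[b_i\mid\omega,X_k]$, and the conditional mean of $(\bar m_i-\alpha)X_k$ given $\omega$ is

$$\mathrm{cov}(b_i,X_k\mid\omega)=\rho(\gamma-\alpha\beta).$$

Similarly, with probability $\theta$, site $i$ selects $\varphi$. Then $\bar m_k=\mathbb E[b_k\mid\omega,X_\varphi]$, and

$$\mathrm{cov}(b_k,X_\varphi\mid\omega)=\pm\rho(\alpha-\beta\gamma).$$

The Cauchy–Schwarz inequality, together with (4) and its counterpart for $k$, gives

$$\theta\rho^2\,\mathbb E_o(\gamma-\alpha\beta)^2\le4\,\mathbb E_o\delta_i,\qquad\theta\rho^2\,\mathbb E_o(\alpha-\beta\gamma)^2\le4\,\mathbb E_o\delta_k.$$

We now use the identity

$$\alpha(1-\beta^2)=(\alpha-\beta\gamma)+\beta(\gamma-\alpha\beta).$$

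All of these means lie in $[-1,1]$, so

$$|m_i|(1-m_k^2)\le|m_i-\alpha|+2|m_k-\beta|+|\alpha-\beta\gamma|+|\gamma-\alpha\beta|.$$

Each term on the right has mean square $O(\mathbb E_o[\delta_i+\delta_k])$. For the first two, this follows by passing through $\bar m_i$ and $\bar m_k$.

If $w_{ij}>0$ and $k\notin A_j$, then $m_k^2<1/2$. Hence

$$\mathbb E_o\,w_{ij}\,\mathbb I[k\notin A_j]\le4\,\mathbb E_o\,m_i^2(1-m_k^2)^2=O(\mathbb E_o[\delta_i+\delta_k]).$$

Each site lies on at most $2D$ links. Sum over links and labels, average over $o$, and apply Lemma 2. □

### A.1. Proof of Theorem 1

*Proof.* Take an optimal partition into parts $B_j$ of at most $\log_KM$ nodes, and let $z_j=\mathbf y_{B_j}$. The size is at most $Mn$. By the chain rule,

$$\Gamma=\sum_jI(z_j;z_1,\dots,z_{j-1}\mid\mathbf x).$$

Let $\partial B_j$ be the nodes of $B_j$ with a neighbor outside $B_j$. Given $\mathbf x$ and the tags on $\partial B_j$, the tags inside and outside $B_j$ are independent. So the $j$th term is at most $|\partial B_j|\log K$. Each cut edge accounts for at most two boundary nodes. □

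### A.2. Proof of Theorem 2

*Proof.* Number the nodes, and consider two link models with constant layout and positive signs. In the first, every edge of $G$ is a link toward its smaller endpoint. In the second, every edge is a link toward its larger endpoint. The input consists of a fair coin, independent of $\mathbf b$, that chooses the model, followed by that model's words. By (2), the posterior is a CRF of the required form.

The gap $\Gamma$ is the average of the gaps in the two models, so each of those is at most $2\Gamma$. The two models have the same weights $w_{ij}$ and sets $A_j$. Thus Lemma 3 holds with $\eta=\Gamma+n/s^2$, and part (c) applies to both directions of every edge.

Give each nonempty set $A$ the mass $\mu(A)=\sum_jP(A_j=A)$. Let $\mu_k$ be the total mass of the sets containing $k$. For an edge $\{i,k\}$, let $\mu_{ik}$ be the total mass of the sets containing exactly one endpoint. Since $w_{ij}\ge1/2$ on $A_j$, closure gives

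$$\sum_{\{i,k\}\in E(G)}\mu_{ik}=O(\eta).$$

For any neighbor $i$ of $k$, we also have

$$\mu_k\ge\sum_j\mathbb E\,w_{ij}-\sum_j\mathbb E\,w_{ij}\,\mathbb I[k\notin A_j].\tag{5}$$

We may assume $n\ge2$, so every node has a neighbor. Coverage, closure and the degree bound then show that $\mu_k\ge1/16$ for all but $O(\eta)$ nodes.

We round as in Kleinberg and Tardos (2002). Give each set $A$ of positive mass an independent exponential clock of rate $\mu(A)$. Assign each node to the first set containing it whose clock rings. Nodes in no such set become singletons. Every part has at most $2s$ nodes.

An edge is uncut if the first set to touch it contains both endpoints. So if $\mu_k\ge1/16$, the edge $\{i,k\}$ is cut with probability at most $16\mu_{ik}$. Only $O(\eta)$ edges have no such endpoint. For some constant $C_1$, we obtain

$$\mathrm{cut}_G(2s)\le C_1(\Gamma+n/s^2).$$

Take $s=C_2\log M$, where $C_2=\max\{32,8C_1/\log2\}$. If $2s\ge n$, the cut is zero and there is nothing to prove. Otherwise, connectivity gives

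$$\mathrm{cut}_G(2s)\ge\Big\lceil\frac n{2s}\Big\rceil-1\ge\frac n{4s}\ge\frac{2C_1n}{s^2}.$$

Hence $\Gamma\ge\mathrm{cut}_G(2s)/(2C_1)$. □

### A.3. Proof of Theorem 3

*Proof.* Consider any link model with $D=1$ and links $i\to i-1$ for $2\le i\le n$. Its five words are the blank, a self reading of either sign, and a link reading of either sign.

Suppose that $n\ge8s$. Sum (5) over $2s<k<n$, with $i=k+1$. Coverage and closure give

$$\sum_j\mathbb E\,\big|\{k\in A_j:k>2s\}\big|\ge n/16-O(\eta).$$

A set of at most $2s$ sites that contains a site beyond $2s$ is not an initial segment. It therefore contains some $i\ge2$ without containing $i-1$, and contributes at least $1/2$ to the sum in Lemma 3(c). So the left side above is $O(s\eta)$, and $\eta=\Omega(n/s)$.

Take $s$ to be a sufficiently large constant multiple of $\log M$, so that the term $n/s^2$ in $\eta$ can be absorbed. For a small enough $c$, the assumption $M\le e^{cn}$ ensures $n\ge8s$, and

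$$\Gamma+H(o)\ge cn/\log M.$$

A constant layout gives part (a).

For part (b), use tags $y_i=(a_i,b_i)\in\{\pm1\}^2$ with prior proportional to $\exp\{J\sum_{i\ge2}a_ib_{i-1}\}$. Put $o_1=a_1$ and $o_i=a_ib_{i-1}$ for $i\ge2$. Then $\mathbf b$ is uniform and independent of $o$.

Give the link at $i$ the value $o_ib_ib_{i-1}=a_ib_i$. Both probes at $i$ are now functions of $y_i$ alone, so (2) is a CRF of the stated form. Finally, $P(o_i=-1)\le e^{-2J}$ for $i\ge2$, and $h(p)\le2\sqrt p$. Thus $H(o)\le\log2+2ne^{-J}$. □

### A.4. Proof of Theorem 4(a)

*Proof.* Write $\ell=3d+1$. We use a link model with $D=\tau=1$ and $n=3d$ sites: left sites $l_1,\dots,l_d$ and right sites $r_1,\dots,r_{2d}$. The layout $o$ is uniform on $\{0,\dots,d-1\}$, and the links are $l_i\to r_{i+o}$, with positive signs. The sentence lists the words in the order

$$l_d\ \cdots\ l_1\ \#\ r_1\ \cdots\ r_{2d},$$

where $\#$ is a separator and the two sides use disjoint vocabularies.

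The grammar has start symbol $\mathsf{Out}$ and the following rules of weight one, for all $a,b\in\{\pm1\}$:

$$\begin{aligned}
\mathsf{In}&\to\#\ \mid\ \mathsf{In}\ \mathsf R_b,&\mathsf{Mid}&\to\mathsf L_{a,b}\ \mathsf Q_b,\\
\mathsf Q_b&\to\mathsf{In}\ \mathsf R_b\ \mid\ \mathsf{Mid}\ \mathsf R_b,\qquad&\mathsf{Out}&\to\mathsf{Mid}\ \mathsf R_b\ \mid\ \mathsf{Out}\ \mathsf R_b.
\end{aligned}$$

The preterminal $\mathsf R_b$ emits words with the probabilities of a right site with bit $b$. The preterminal $\mathsf L_{a,b}$ emits words with the probabilities of a left site with bit $a$ whose target has bit $b$.

Parse trees correspond bijectively to pairs $(o,\mathbf b)$, where $o$ counts the right words generated under $\mathsf{In}$. The weight of a tree is $p(\mathbf x\mid o,\mathbf b)$. Since $(o,\mathbf b)$ is uniform, the grammar has the same posterior as the link model.

Apply Lemma 3 with $M=N$ and $s=32\log N$, and put $\lambda=\log(d/(2s))$. For large $\ell$, the range of $N$ ensures that

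$$2\le\tfrac13\log d\le\lambda\le s.$$

For each label $j$ and each candidate offset $o'$, define

$$V_j=\sum_{i=1}^dw_{l_i,j},\qquad F_j(o')=\frac1s\sum_{i=1}^dw_{l_i,j}\,\mathbb I[r_{i+o'}\in A_j]\in[0,1].$$

The function $F_j$ is determined by $(z_j,\mathbf x)$. Since $|A_j|\le2s$, its average over $o'$ is at most $2V_j/d$. Using $e^{\lambda t}\le1+e^\lambda t$ on $[0,1]$, we get

$$\log\Big(\frac1d\sum_{o'}e^{\lambda F_j(o')}\Big)\le e^\lambda\,\frac{2V_j}d=\frac{V_j}s.$$

Apply the variational inequality $\mathrm{KL}(p\,\|\,q)\ge\mathbb E_pf-\log\mathbb E_qe^f$ with $p=p(o\mid z_j,\mathbf x)$, with $q$ uniform, and with $f=\lambda F_j$. Because $o$ is uniform given $\mathbf x$, averaging gives

$$I(z_j;o\mid\mathbf x)\ge\lambda\,\mathbb E\,F_j(o)-\mathbb E\,V_j/s.$$

Let $T=\sum_j\mathbb E\,V_j$. Coverage gives $T\ge d/8-O(\eta)$, and closure gives $s\sum_j\mathbb E\,F_j(o)\ge T-O(\eta)$. Sum over $j$ and apply Lemma 1(i):

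$$s\eta\ge s\Lambda\ge(\lambda-1)T-O(\lambda\eta)\ge\lambda d/16-O(\lambda\eta).$$

Since $\lambda\le s$, it follows that

$$\Gamma+\log d+\frac{3d}{s^2}=\eta=\Omega\Big(\frac{d\log d}s\Big).$$

For $1\le s\le32\sqrt\ell$, both $\log d$ and $3d/s^2$ are negligible compared with $d\log d/s$ as $\ell\to\infty$, uniformly in $s$. This proves the claim. □

### A.5. Proof of Theorem 4(b)

*Proof.* We cut the tree into small fragments, in the manner of Frederickson (1985), and use one binary label for each possible fragment. Regard preterminals as leaves. A tree then has $2\ell-1$ nodes, all with distinct spans.

Fix an integer $1\le t\le\ell$. Working upward, mark a node if its subtree has at least $t$ nodes that are not at or below an earlier mark. This count is at most $2t-1$, and we place at most $2\ell/t$ marks. Next mark the root, and then the lowest common ancestor of every pair of marks. There are now at most $6\ell/t$ marks.

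The *fragment* of a marked node extends downward until it reaches leaves or other marks. We call those other marks its *holes*. A fragment has at most two holes, since two holes below the same child would have a marked common ancestor strictly inside the fragment. Including holes, it has at most $2t+1$ nodes.

The *interface* of a fragment consists of the labeled spans of its root and its holes. There are at most $U=(K\ell^2+1)^3$ interfaces. Given the interface, a fragment is determined by listing its nodes in preorder, each with its nonterminal and its type (binary, leaf or hole).

For each such positioned fragment $f$, let $z_f$ indicate whether $f$ is one of the fragments of the tree. This code is injective and has size at most

$$2U(3K+1)^{2t+1}.\tag{6}$$

Fix a sentence $\mathbf x$. The weight of a fragment is the product of the rule weights at its non-hole nodes. Let $Z_f$ be the total weight of all partial trees, of any size, with the same interface as $f$. Put $\pi_f=\mathrm{weight}(f)/Z_f$, with $\pi_f=0$ if the weight is zero. Then $\sum_f\pi_f\le U$.

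Take a parse $\mathbf y$, and replace each of its fragments by any partial tree with the same interface. Different choices give different parses, because cutting at the marked spans recovers the choices. So the partition function is at least the product of the $Z_f$ over the fragments of $\mathbf y$, and

$$p(\mathbf y\mid\mathbf x)\le\prod_{f:\,z_f=1}\pi_f.$$

Let $\nu_f=P(z_f=1\mid\mathbf x)$ and $\nu=\sum_f\nu_f$, so that $1\le\nu\le6\ell/t$. The last display shows that the entropy of the parse is at least $\sum_f\nu_f\log(1/\pi_f)$. By the bound $h(p)\le p\log(e/p)$ and the log-sum inequality, the gap on this sentence is at most

$$\sum_{f:\,\nu_f>0}\nu_f\log\frac{e\,\pi_f}{\nu_f}\le\nu\log\frac{eU}\nu\le\frac{6\ell}t\log(eU).$$

Finally, $U=O_K(\ell^6)$ and $N\ge\ell^7$, so $N/(2U)=\Omega_K(N^{1/7})$. For large $\ell$, we can therefore choose $t=\Theta_K(\log N)$ with $t\le\ell$ such that (6) is at most $N$. Averaging over $\mathbf x$ gives $\Gamma=O_K(\ell\log\ell/\log N)$. □
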